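\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem*{definition*}{Definition}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{On the Smallest Linear Extension Complexity of $n$-gons:\\ Doubling Is Not Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study how small the linear extension complexity of an $n$-gon can be. The best known constructions spend two inequalities to double the number of vertices, which gives $2\log_2 n+O(1)$. Vandaele, Gillis and Glineur conjectured that this is optimal for regular $n$-gons. We show that it is not optimal for $n$-gons in general: for every $n\ge3$, some $n$-gon has extension complexity at most $1.9995\log_2 n+O(1)$. Hence the conjecture cannot follow from any lower bound that is valid for all $n$-gons. Equivalently, a polytope with $r$ facets can have a planar shadow with exponentially more vertices than the $2^{r/2}$ of the examples of Murty and Goldfarb. The same construction yields nondegenerate $n\times n$ bimatrix games of rank one with more than $2^n$ Nash equilibria, which answers a question of von Stengel.
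\end{abstract}

\section{Introduction}\label{intro}

A polytope with many facets can sometimes be described by few inequalities once auxiliary variables are allowed. An \emph{extension} of a polytope $P$ is a polyhedron that some affine map sends onto $P$. The \emph{extension complexity} $\xc(P)$ is the least number of inequalities needed to describe an extension. By a theorem of Yannakakis~\cite{Y91}, it equals the nonnegative rank of the slack matrix of $P$, whose entries are the slacks of the vertices in the facet inequalities. A smallest extension of a polygon can always be taken to be bounded~\cite{FKPT13}.

Polygons already show an exponential gap between the number of facets and the extension complexity. We are interested in how large this gap can be, that is, in
\[
x(n)=\min\{\xc(P)\ :\ P \text{ is a convex $n$-gon}\}.
\]
Inverting this function gives the largest number of vertices of a planar projection, or \emph{shadow}, of a polytope with $r$ facets. This number also governs the worst-case number of breakpoints of a parametric linear program with $r$ inequalities.

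\paragraph{Extension complexity of $n$-gons} Let us review what is known about $x(n)$.

\emph{Lower bounds.} The bounds available for large $n$ are of two kinds.
\begin{itemize}
\item \emph{Geometric.} Counting faces gives $x(n)\ge\log_2(2n+2)$~\cite{G15}. Gillis and Glineur~\cite{GG12} refined the count using the upper bound theorem. Goucha, Gouveia and Silva~\cite{GGS17} showed that this approach gives $x(n)\ge(1-o(1))\log_\varphi n\approx1.44\log_2 n$, where $\varphi$ is the golden ratio.
\item \emph{Combinatorial.} Covering the support of the slack matrix by rectangles leads to Sperner-type bounds of order $(1+o(1))\log_2 n$~\cite{VGG17}.
\end{itemize}
Both kinds depend on the polygon only through its number of vertices.

\emph{Upper bounds.} Murty~\cite{M80} gave parametric linear programs with exponentially many breakpoints, and Goldfarb~\cite{G94} gave deformed cubes with $r$ facets and a shadow with $2^{r/2}$ vertices; see also~\cite{GHOT13}. The deformed products of Amenta and Ziegler~\cite{AZ99} have shadows with $s^{r/s}\le2^{r/2}$ vertices, for even $s$. The same rate appears for regular polygons in the constructions of Ben-Tal and Nemirovski~\cite{BTN01}, Kaibel and Pashkovich~\cite{KP13}, and Fiorini, Rothvoss and Tiwary~\cite{FRT12}. Vandaele, Gillis and Glineur~\cite{VGG17} proved that the regular $n$-gon $P_n$ satisfies
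\begin{equation}\label{vgg}
\xc(P_n)\le
\begin{cases}
2k-1 & \text{for } 2^{k-1}<n\le 2^{k-1}+2^{k-2},\\
2k & \text{for } 2^{k-1}+2^{k-2}<n\le 2^k,
\end{cases}
\end{equation}
and conjectured that equality holds. This has been confirmed for $n\le24$ and $n=31,32$; see~\cite{EKS26}. To our knowledge, no family of polygons was known to have a leading constant smaller than $2$, and the problem left in~\cite{GGS17} was to close the gap between $1.44$ and $2$.

\paragraph{Contribution of the Paper}
We show that this gap cannot be closed from below. For every $n\ge3$,
\begin{equation}\label{main}
x(n)\ \le\ 1.9995\log_2 n+3061 .
\end{equation}
The gain in the leading constant is small, but it multiplies the number of vertices by a factor that is exponential in the number of inequalities. Our polygons are not regular, so we do not settle the conjecture of~\cite{VGG17}. We do show that a proof of it must use more than the face lattice of the polygon or the zero pattern of its slack matrix.

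Our second result concerns bimatrix games $(A,C)$ of rank one, that is, with $\rank(A+C)=1$. Quint and Shubik~\cite{QS97} conjectured that a nondegenerate $n\times n$ game has at most $2^n-1$ Nash equilibria, which von Stengel~\cite{vS99} disproved for general games. He later derived from Murty's example games of rank one with exactly $2^n-1$ equilibria, and asked whether a game of rank one can have more than $2^n$~\cite{vS12}; see also~\cite{AGMSS21}. We show that it can, by an exponential factor.

Two ingredients of the proof are borrowed. The chains of Section~\ref{systems} are a form of the recursion behind deformed products~\cite{M80,G94,AZ99}. Letting the slacks of one polyhedron act as right-hand sides of another is the idea of subdirect and wedge products~\cite{McM76,RZ11}. The new ingredient is a system that doubles almost perfectly and, in addition, implies many inequalities on its own right-hand sides.

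\medskip
The rest of the paper is arranged as follows. Section~\ref{systems} introduces the objects that we count, and Section~\ref{construction} contains the construction. We deduce~\eqref{main} in Section~\ref{upper} and the result on games in Section~\ref{games}. Section~\ref{conclu} lists open questions.

\section{Linear Systems and Their Crossings}\label{systems}

We write $\bar u$ for the linear part of an affine function $u$. A \emph{system of size $m$} consists of a real affine space $X$ of finite dimension $p$, affine functions $u_1,\dots,u_m$ on $X$ called \emph{constraints}, and three more affine functions $F,H,f$ on $X$. It describes the polyhedron $Q=\{x : u_j(x)\ge0 \text{ for all } j\}$, the projection $(F,H)$ of $Q$ to the plane, and the hyperplane $f=0$. We identify constraints with their indices.

\begin{definition*}
A set $B$ of $p-1$ constraints is \emph{regular} if the linear parts $\bar u_j$, $j\in B$, form a basis together with $\bar f$, and also together with $\bar F$. The \emph{point} of $B$ is then the unique solution $x_B$ of $u_j=0$ $(j\in B)$, $f=0$. The \emph{multipliers} of $B$ are the numbers $v_j$ in the unique expansion
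\begin{equation}\label{mult}
\bar H=\sum_{j\in B}v_j\bar u_j+G\bar F .
\end{equation}
A regular set $B$ is a \emph{crossing} if $u_j(x_B)>0$ for all $j\notin B$ and $v_j>0$ for all $j\in B$.
\end{definition*}

Geometrically, a crossing is an edge of $Q$ that appears on the lower boundary of the shadow and is cut by the hyperplane $f=0$. Regularity and multipliers depend only on the linear parts. For example, the \emph{fold} has coordinates $(y,f)$, constraints $1+f-y$ and $1+f+y$, and functions $F=y$ and $H=f$. Each of its two constraints is a crossing, with multiplier $1$.

\begin{lemma}\label{polygon}
If a system of size $m$ has $k$ crossings, then $x(n)\le m+1$ for $3\le n\le k+1$.
\end{lemma}
\begin{proof}
Let $P$ be the image of $Q$ under $(F,H)$, and let $B$ be a crossing. By~\eqref{mult}, $H-GF$ attains its minimum over $Q$ exactly on the face where $u_j=0$ for all $j\in B$. This face is one-dimensional, it contains $x_B$ in its relative interior, and $F$ is not constant on it. Its image is therefore a lower edge of $P$. Since $B$ is the set of constraints that vanish on the preimage of this edge, different crossings give different edges.

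Take $n-1$ consecutive lower edges of $P$, and a point in the relative interior of the first and of the last. The part of $P$ on or below the line through these two points is an $n$-gon. It has an extension given by $Q$ and one more inequality.
\end{proof}

The function $f$ allows us to put systems in series. Let $\Sigma_1,\dots,\Sigma_T$ be systems, and let $\delta>0$. Their \emph{chain} is the system on the space
\[
\{(x_1,\dots,x_T)\ :\ f_g(x_g)=\delta F_{g+1}(x_{g+1}) \text{ for } 1\le g<T\}
\]
that has all the constraints of $\Sigma_1,\dots,\Sigma_T$ and the functions
\[
F=F_1,\qquad H=\sum_{g=1}^T\delta^{2g-2}H_g,\qquad f=f_T .
\]

\begin{lemma}\label{chain}
If $B_g$ is regular in $\Sigma_g$ for each $g$, then $B=B_1\cup\dots\cup B_T$ is regular in the chain. As $\delta\to0$, its point tends to $(x_{B_1},\dots,x_{B_T})$, and the multipliers of $B_g$ in the chain, divided by $\delta^{2g-2}$, tend to those of $B_g$ in $\Sigma_g$. In particular, if each $\Sigma_g$ has $k_g\ge1$ crossings, then the chain has at least $k_1\cdots k_T$ crossings for small $\delta$.
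\end{lemma}
\begin{proof}
Since $\bar f_g\ne0$, the chain has dimension $\sum_g(|B_g|+1)-(T-1)=|B|+1$. Consider a direction $(z_1,\dots,z_T)$ on which all $\bar u_j$, $j\in B$, vanish. By the regularity of $B_g$, the conditions $z_g=0$, $\bar f_g(z_g)=0$ and $\bar F_g(z_g)=0$ are equivalent. The linking equations then show that either all $z_g$ vanish or none does. So $B$ is regular.

The point of $B$ has $x_T=x_{B_T}$, and $f_g(x_g)=\delta F_{g+1}(x_{g+1})$ gives $x_g=x_{B_g}+O(\delta)$ by backward induction. For the multipliers, put $G_{T+1}=0$ and expand, for $g=T,\dots,1$,
\[
\bar H_g+\delta G_{g+1}\bar f_g=\sum_{j\in B_g}w_j\bar u_j+G_g\bar F_g .
\]
By induction, $G_g$ stays bounded as $\delta\to0$, and the $w_j$ tend to the multipliers of $B_g$. Multiply this identity by $\delta^{2g-2}$ and sum over $g$. As $\bar f_g=\delta\bar F_{g+1}$, the terms in $G_2,\dots,G_T$ cancel, and we obtain~\eqref{mult} with $v_j=\delta^{2g-2}w_j$ for $j\in B_g$.
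\end{proof}

A chain of $d$ folds has size $m=2d$ and $2^{m/2}$ crossings, which is the classical rate. By Lemmas~\ref{polygon} and~\ref{chain}, to improve on it asymptotically it suffices to find one system with more than $2^{m/2}$ crossings.

\section{A System with More than $2^{m/2}$ Crossings}\label{construction}

Let $D=2d+1$ with $d\ge1$. We first describe the idea. A chain of $D+2$ folds has $2^{D+2}$ crossings. We replace it with a \emph{module} of the same size that gives up two crossings, but whose constraints imply $D$ inequalities on their own right-hand sides. We call these inequalities \emph{hidden}, as they do not count in the size.

We then take a chain of $T$ modules and use their $TD$ hidden inequalities as the constraints of one more system, the \emph{selector}. At the crossings of the selector that we use, the tight hidden inequalities all belong to one module. That module is frozen, and it contributes a factor $2^d$ instead of $2^{D+2}-2$. However, there are $T$ ways to choose it. For large $D$, one can take $T$ large enough to outweigh this loss, and still so small that giving up two crossings in every module hardly matters.

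\subsection{The module}

The module has $D+3$ coordinates $y_0,\dots,y_{D+1},f$. It depends on a number $\eps\in(0,1)$ and on a vector of \emph{offsets} $\sigma=(\sigma_0,\dots,\sigma_D)$. Its $2D+4$ constraints are
\begin{align*}
a_0&=\sigma_0+y_1-y_0-4y_{D+1}, & b_0&=\sigma_0+y_1+y_0,\\
a_j&=y_{j+1}-y_j, & b_j&=\sigma_j+y_{j+1}+\eps y_j \qquad(1\le j\le D),\\
a_{D+1}&=1+f-\eps y_{D+1}, & b_{D+1}&=1+f+\eps y_{D+1},
\end{align*}
and we set
\[
F=y_0+\eps f,\qquad H=y_1+\dots+y_{D+1}+f .
\]
The term $-4y_{D+1}$ in $a_0$ creates the hidden inequalities. For example, for $D=1$ one checks that
\[
b_1+\tfrac{1+\eps}{2}(a_0+b_0)+(1+2\eps)a_1=\sigma_1+(1+\eps)\sigma_0 ,
\]
so that the module is infeasible unless $\sigma_1+(1+\eps)\sigma_0\ge0$.

Call a set of constraints \emph{ordinary} if it contains exactly one of $a_j,b_j$ for each $0\le j\le D+1$, and does not contain all of $a_0,\dots,a_D$. There are $2^{D+2}-2$ ordinary sets. We also need the \emph{frozen} set
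\[
Z=\{a_0,b_0,a_1,\dots,a_D\}.
\]

\begin{lemma}\label{module}
There exist $\eps\in(0,1)$ and a positive vector $\sigma^*$ with the following properties.
\begin{enumerate}
\item[(i)] If $\sigma=\theta\sigma^*$ with $\theta\ge1$, then every ordinary set is a crossing.
\item[(ii)] The set $Z$ is regular. If $\sigma=0$, then $a_{D+1}=b_{D+1}=1$ at its point.
\item[(iii)] There are numbers $r_{iz}>0$, independent of $\sigma$, such that, identically in all coordinates and offsets,
\begin{equation}\label{hidden}
b_i+\sum_{z\in Z}r_{iz}\,z=\sigma_i+(1+\eps)\sigma_0\qquad(1\le i\le D).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $B$ be ordinary. We start with the multipliers. Let $\alpha_j$ and $\beta_j$ be the coefficients of $\bar a_j$ and $\bar b_j$ in~\eqref{mult}, the one outside $B$ being zero, and put $\lambda_j=\alpha_j+\beta_j$. Comparing the coefficients of $y_0,\dots,y_{D+1},f$ gives
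\begin{align*}
G&=\alpha_0-\beta_0, & \lambda_{j-1}&=1+\alpha_j-\eps\beta_j\quad(1\le j\le D),\\
\lambda_{D+1}&=1-\eps G, & \lambda_D&=1+4\alpha_0+\eps(\alpha_{D+1}-\beta_{D+1}).
\end{align*}
This is a square linear system in $\lambda_0,\dots,\lambda_{D+1},G$. Let $\chi_j=1$ if $a_j\in B$, and $\chi_j=0$ otherwise. For $\eps=0$, the equations for the $\lambda_j$ become $\lambda_{D+1}=1$ and
\[
\lambda_{j-1}=1+\chi_j\lambda_j\quad(1\le j\le D),\qquad \lambda_D=1+4\chi_0\lambda_0 .
\]
As $B$ is ordinary, one of $\chi_0,\dots,\chi_D$ vanishes. This breaks the cycle, and substitution gives a unique solution, with all $\lambda_j\ge1$. Hence, for small $\eps>0$, the system is still nonsingular and its solution still has all $\lambda_j>0$. We fix an $\eps$ that works for all ordinary sets.

We turn to the point of $B$. The equations $f=0$ and $u=0$ $(u\in B)$ determine $y_{D+1},y_D,\dots,y_0$ in this order, so $B$ is regular. More precisely, $y_{D+1}=\pm1/\eps$, and for $1\le j\le D$ the coordinate $y_j$ equals $y_{j+1}$ or $-(\sigma_j+y_{j+1})/\eps$. Define
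\[
M_{D+1}=1/\eps,\qquad M_j=4M_{j+1}/\eps\quad(1\le j\le D),\qquad \sigma^*_j=3M_{j+1}\quad(0\le j\le D).
\]
If $\sigma=\theta\sigma^*$ with $\theta\ge1$, then $|y_j|\le\theta M_j$ for $1\le j\le D+1$ by backward induction. Therefore $a_{D+1}+b_{D+1}=2$,
\[
\eps a_j+b_j=\sigma_j+(1+\eps)y_{j+1}>0\quad(1\le j\le D),
\qquad
a_0+b_0=2(\sigma_0+y_1-2y_{D+1})>0 .
\]
In each pair one constraint vanishes, so the other one is positive.

(ii) The set $Z$ has $D+2$ elements. If their linear parts vanish on a direction, then $y_1=\dots=y_{D+1}$, $y_1=2y_{D+1}$ and $y_0=-y_1$, so that all $y_j$ vanish. Only the $f$-axis remains, and neither $f$ nor $F$ is constant on it. For $\sigma=0$, the point of $Z$ is the origin.

(iii) We have $\frac12(a_0+b_0)=\sigma_0+y_1-2y_{D+1}$. For $1\le i\le D+1$, substitute $y_1=y_i-\sum_{j=1}^{i-1}a_j$ and $y_{D+1}=y_i+\sum_{j=i}^Da_j$ to get
\[
y_i=\sigma_0-\tfrac12(a_0+b_0)-\sum_{j=1}^{i-1}a_j-2\sum_{j=i}^{D}a_j .
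\]
Every element of $Z$ has a negative coefficient here. Inserting this into $b_i=\sigma_i+y_{i+1}+\eps y_i$ gives~\eqref{hidden}.
\end{proof}

\subsection{The selector}

The selector consists of $T$ very small copies of a chain of $d$ folds, placed along a parabola.

\begin{lemma}\label{selector}
For all $T\ge1$ and $\tau>0$, there is a system with constraints $\rho_{g,i}$, where $1\le g\le T$ and $1\le i\le D$, that has the following property. For each $g$, there are $2^d$ crossings $S$ with $\emptyset\ne S\subseteq\{\rho_{g,1},\dots,\rho_{g,D}\}$ whose points $\xi_S$ satisfy
\[
\bigl|\rho_{h,i}(\xi_S)-(g-h)^2\bigr|<\tau\qquad\text{for all } h \text{ and } i .
\]
\end{lemma}
\begin{proof}
Take a chain of $d$ folds with $2^d$ crossings, with constraints $u_1,\dots,u_{2d}$ and functions $F,H,f$. We use as coordinates on its space $\R^{d+1}$ the $d$ variables $y$ of the folds and $f$. Then $F$ is the first coordinate and $f$ is the last. Let $e$ be the first unit vector, and let $K$ be larger than the sum of the multipliers of every crossing. Put $\phi_i=H-Ku_i$ for $i\le2d$, and $\phi_D=H$.

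The selector has coordinates $\xi=(x,t)\in\R^{d+1}\times\R$, functions $F_0=F(x)$, $H_0=t$ and $f_0=f(x)$, and constraints
\[
\rho_{g,i}=t-2gF(x)+g^2-\eta^2\phi_i\!\left(\frac{x-ge}{\eta}\right),
\]
where $\eta>0$ is small. For a crossing $B$ of the chain of folds, let $S=\{\rho_{g,i}: i\in B\cup\{D\}\}$. For $i\le 2d$ we have
\begin{equation}\label{diff}
\rho_{g,i}-\rho_{g,D}=\eta^2Ku_i\!\left(\frac{x-ge}{\eta}\right).
\end{equation}
Since $\rho_{g,D}$ involves $t$, the set $S$ is regular. Its point has $x=ge+\eta x_B$ and $t=g^2+O(\eta)$. The functions $\phi_i$ are affine, so $\rho_{h,i}(\xi_S)=(g-h)^2+O(\eta)$ for all $h$ and $i$. For small $\eta$, this gives the required estimate and shows that the constraints with $h\ne g$ are positive. Those with $h=g$ that are not in $S$ are positive by~\eqref{diff}. Finally, \eqref{mult} for $B$ and~\eqref{diff} give
\[
t=\Bigl(1-\sum_{i\in B}\frac{v_i}{K}\Bigr)\bar\rho_{g,D}+\sum_{i\in B}\frac{v_i}{K}\,\bar\rho_{g,i}+(2g+\eta G)\bar F_0 ,
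\]
so the multipliers of $S$ are positive.
\end{proof}

\subsection{Putting the pieces together}

\begin{theorem}\label{crossings}
For all $d,T\ge1$ and $D=2d+1$, there is a system of size $(2D+4)T$ with at least
\[
T\,2^d\,\bigl(2^{D+2}-2\bigr)^{T-1}
\]
crossings.
\end{theorem}
\begin{proof}
Fix $\eps$ and $\sigma^*$ as in Lemma~\ref{module}. We choose three more small parameters $\tau$, $\delta$ and $\gamma$, in this order.

\paragraph{The offsets.} Take the selector of Lemma~\ref{selector}, with space $\Xi$ and functions $F_0,H_0,f_0$, and take $T$ modules. Put $\kappa_i=\sigma_i^*+(1+\eps)\sigma_0^*>0$. We let the offsets $\sigma^h$ of the $h$th module be the following affine functions of $\xi\in\Xi$:
\[
\sigma^h_0=\sigma_0^*\,\rho_{h,1},\qquad
\sigma^h_i=\kappa_i\rho_{h,i}-(1+\eps)\sigma_0^h\quad(1\le i\le D).
\]
Write $b_{h,i}$ and $Z_h$ for the constraint $b_i$ and the frozen set of this module. Then~\eqref{hidden} becomes
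\begin{equation}\label{key}
b_{h,i}+\sum_{z\in Z_h}r_{iz}\,z=\kappa_i\,\rho_{h,i}\qquad(1\le i\le D).
\end{equation}
Moreover, if $\rho_{h,1}=\dots=\rho_{h,D}=\theta$, then $\sigma^h=\theta\sigma^*$.

A \emph{choice} consists of an index $g$, one of the $2^d$ crossings $S$ that Lemma~\ref{selector} provides for $g$, and an ordinary set $B_h$ in each module $h\ne g$. The number of choices is the number in the statement. Given a choice, we put
\[
B'=Z_g\cup\bigcup_{h\ne g}B_h .
\]
The vector $\sigma^h(\xi_S)$ is within $O(\tau)$ of $(g-h)^2\sigma^*$, and the point of a regular set depends continuously on the offsets. By Lemma~\ref{module}(i) and (ii), we can therefore fix $\tau$ so that, for every choice and with the offsets evaluated at $\xi_S$,
\begin{itemize}
\item $B_h$ is a crossing of module $h$ for each $h\ne g$, and
\item the constraints $a_{D+1}$ and $b_{D+1}$ of module $g$ are positive at the point of $Z_g$.
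\end{itemize}

\paragraph{The chain.} Form the chain of the $T$ modules. Its space $X$ and its functions $F_c,H_c,f_c$ do not depend on $\xi$. Its constraints are affine functions $u_j(\xi,x)$, with linear parts of the form $\ell_j(\xi)+\ell'_j(x)$. By Lemma~\ref{chain}, we can fix $\delta$ so that, for every choice and with $\xi=\xi_S$ held fixed, the following statements hold.
\begin{enumerate}
\item[(a)] The set $B'$ is regular in the chain. At its point $x'$, all constraints outside $B'$ are positive, except possibly $b_{g,1},\dots,b_{g,D}$.
\item[(b)] In the expansion $\bar H_c=\sum_{j\in B'}v'_j\ell'_j+G'\bar F_c$, we have $v'_j>0$ for all $j\notin Z_g$.
\end{enumerate}

\paragraph{The final system.} Its space is
\[
\{(\xi,x)\in\Xi\times X\ :\ f_0(\xi)=\gamma F_c(x)\},
\]
and its functions are $F=F_0$, $H=H_0+\gamma^2H_c$ and $f=f_c$. Its constraints are the $(2D+4)T$ functions $u_j(\xi,x)$. The functions $\rho_{h,i}$ are \emph{not} among them. We claim that, for small $\gamma>0$ and every choice,
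\[
B=B'\cup\{b_{g,i}\ :\ \rho_{g,i}\in S\}
\]
is a crossing. The set $B$ determines the choice, since $g$ is the only module in which $B$ contains neither $a_{D+1}$ nor $b_{D+1}$. So the claim implies the theorem.

\emph{Regularity and the point.} The space has dimension $\dim\Xi+\dim X-1=|B|+1$. By~\eqref{key}, the functions in $B$ have the same linear span as those in $B'\cup S$. The equations for the point of $B$ are thus equivalent to
\[
\rho(\xi)=0\ \ (\rho\in S),\qquad f_0(\xi)=\gamma F_c(x),\qquad u_j(\xi,x)=0\ \ (j\in B'),\qquad f_c(x)=0 .
\]
For $\gamma=0$, this square system on $\Xi\times X$ is block triangular and nonsingular, with solution $(\xi_S,x')$. For small $\gamma$, it is still nonsingular, and its solution is close to $(\xi_S,x')$. The constraints that are positive in (a) remain positive. If $\rho_{g,i}\notin S$, then $b_{g,i}=\kappa_i\rho_{g,i}(\xi)$ by~\eqref{key}, and this is positive because $S$ is a crossing.

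Next, suppose that $\bar F$ and the linear parts of the functions in $B$ vanish on a direction $(\xi,x)$. Then $\xi=0$, because $S$ is regular. It follows that $\bar F_c(x)=0$ and $\ell'_j(x)=0$ for $j\in B'$, so $x=0$. Hence $B$ is regular.

\emph{The multipliers.} By (b) and the relation $\gamma\bar F_c=\bar f_0$,
\[
\bar H=\gamma^2\sum_{j\in B'}v'_j\bar u_j+\Bigl[\bar H_0+\gamma G'\bar f_0-\gamma^2\sum_{j\in B'}v'_j\ell_j\Bigr].
\]
The bracket is a linear function of $\xi$ alone, and it tends to $\bar H_0$ as $\gamma\to0$. It can therefore be written as $\sum_iw_i\bar\rho_{g,i}+G\bar F_0$, where the sum is over the $i$ with $\rho_{g,i}\in S$, and the $w_i$ tend to the positive multipliers of $S$. Substituting~\eqref{key}, we find the multipliers of $B$:
\[
\frac{w_i}{\kappa_i}\ \text{ for } b_{g,i},\qquad
\sum_i\frac{w_ir_{iz}}{\kappa_i}+\gamma^2v'_z\ \text{ for } z\in Z_g,\qquad
\gamma^2v'_j\ \text{ for } j\in B'\setminus Z_g .
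\]
Since $S$ is nonempty and $r_{iz}>0$, all of them are positive for small $\gamma$. There are finitely many choices, so one value of $\gamma$ works for all.
\end{proof}

\begin{corollary}\label{seed}
There is a system of size $3060$ with more than $\frac43\,2^{1530}$ crossings.
\end{corollary}
\begin{proof}
Take $d=3$, $D=7$ and $T=170$. The size is $18\cdot170=3060$, and
\[
170\cdot8\cdot510^{169}=\frac83\Bigl(1+\frac1{255}\Bigr)^{-170}2^{1530}\ \ge\ \frac83\,e^{-2/3}\,2^{1530}\ >\ \frac43\,2^{1530}. \qedhere
\]
\end{proof}

\section{Upper Bound for the Extension Complexity}\label{upper}

\begin{theorem}\label{mainth}
For every $n\ge3$, there is a convex $n$-gon $P$ with $\xc(P)\le1.9995\log_2n+3061$.
\end{theorem}
\begin{proof}
Let $k$ be the number of crossings of the system of Corollary~\ref{seed}, so that $\log_2k>1530.41$. Let $t=\lceil\log_2n/\log_2k\rceil$. By Lemma~\ref{chain}, a chain of $t$ copies of this system has size $3060t$ and at least $k^t\ge n$ crossings. Lemma~\ref{polygon} gives
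\[
x(n)\le3060t+1\le\frac{3060}{1530.41}\log_2n+3061\le1.9995\log_2n+3061 . \qedhere
\]
\end{proof}

In terms of shadows, Theorem~\ref{mainth} reads as follows.

\begin{corollary}
For all large $r$, some polytope with at most $r$ facets has a planar shadow with more than $2^{0.5001r}$ vertices.
\end{corollary}

The slack matrices of all $n$-gons have rank three and the same zero pattern. Hence no lower bound that uses only these data, or only the face lattice, can match~\eqref{vgg} for large $n$.

\paragraph{Tightness of the Bound}
We have not tried to optimize the constant in Theorem~\ref{mainth}, and we do not expect it to be tight. Counting crossings, however, loses nothing asymptotically. Let $k(m)$ be the largest number of crossings of a system of size $m$, and let
\[
c^*=\inf\Bigl\{\frac{m}{\log_2k(m)}\ :\ k(m)\ge2\Bigr\}.
\]

\begin{proposition}\label{limit}
The ratio $x(n)/\log_2n$ tends to $c^*$ as $n\to\infty$.
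\end{proposition}

The proof is in Appendix~\ref{appA}. Together with~\cite{GGS17} and Corollary~\ref{seed}, it gives $1.44<c^*<1.9995$.

\section{Equilibria of Games of Rank One}\label{games}

The equilibria of a game of rank one are the points where the solution path of a parametric linear program meets a hyperplane~\cite{AGMSS21}, so they are closely related to crossings. To obtain square games, we also need the dual of a system.

Consider a system of size $m$ and dimension $p$ that has a crossing. We place the origin of $X$ on the hyperplane $f=0$, and we may assume that $F$ and $H$ vanish there. Let
\[
Y=\Bigl\{(v,G,g)\in\R^{m+2}\ :\ H=\sum_jv_j\bar u_j+GF-gf\Bigr\},\qquad H^*=\sum_ju_j(0)\,v_j .
\]
The affine space $Y$ has dimension $m+2-p$, and on $X\times Y$ we have
\begin{equation}\label{pairing}
\sum_ju_j(x)\,v_j=H(x)+H^*-F(x)\,G+f(x)\,g .
\end{equation}
The \emph{dual system} has the space $Y$, the constraints $v_1,\dots,v_m$, and the functions $G,H^*,g$ in place of $F,H,f$.

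\begin{lemma}\label{dual}
The complement of a crossing $B$ is a crossing of the dual system. Its point $y_B$ has $v_j$ equal to the multiplier of $j$ for $j\in B$.
\end{lemma}
\begin{proof}
The complement has $m-p+1=\dim Y-1$ elements. A direction of $Y$ with $v_j=0$ for $j\notin B$ satisfies $\sum_{j\in B}v_j\bar u_j+GF-gf=0$. Since $B$ is regular, this direction vanishes as soon as $g=0$ or $G=0$. So the complement is regular, and its point is given by~\eqref{mult}. By~\eqref{pairing} at $x=x_B$, its multipliers are the positive numbers $u_j(x_B)$, $j\notin B$.
\end{proof}

\begin{theorem}\label{gameth}
There is a nondegenerate $3060\times3060$ game of rank one with more than $2^{3060}$ Nash equilibria. For all large $n$, there is a nondegenerate $n\times n$ game of rank one with more than $2.0003^n$ Nash equilibria.
\end{theorem}
\begin{proof}
Write $n=3060t+s$ with $t\ge1$ and $0\le s<3060$. Form a chain of $t$ copies of the system of Corollary~\ref{seed}, $t$ copies of its dual, and $s$ folds. By Lemmas~\ref{chain} and~\ref{dual}, this system has size $2n$ and has $k>(4/3)^{2t}2^n$ crossings, each with $n$ elements. Since $2(4/3)^{1/1530}>2.0003$, it suffices to construct a game with at least $k-1$ equilibria.

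Fix a crossing $B_0$. After scaling the constraints by positive numbers, we may assume that its multipliers equal $1$ and that $u_j(x_{B_0})=1$ for $j\notin B_0$. By regularity, $\xi=(u_j)_{j\in B_0}$ is a coordinate system on the hyperplane $f=0$ of $X$, and $\eta=(v_j)_{j\notin B_0}$ is one on the hyperplane $g=0$ of $Y$. On these hyperplanes,
\[
(v_j)_{j\in B_0}=\mathbf 1-A\eta,\qquad (u_j)_{j\notin B_0}=\mathbf 1-C^T\xi
\]
for some $n\times n$ matrices $A$ and $C$. The part of the left-hand side of~\eqref{pairing} that is bilinear in $(\xi,\eta)$ is $-\xi^T(A+C)\eta$. On the right-hand side, it is the product of a linear function of $\xi$ and a linear function of $\eta$. Hence $C=-A+ab^T$ for some vectors $a$ and $b$.

For a crossing $B\ne B_0$, the coordinates of $x_B$ and $y_B$ satisfy
\[
\xi,\eta\ge0,\qquad A\eta\le\mathbf 1,\qquad C^T\xi\le\mathbf 1,\qquad \xi^T(\mathbf 1-A\eta)=\eta^T(\mathbf 1-C^T\xi)=0 .
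\]
The supports of $\xi$ and $\eta$ are the nonempty sets $B_0\setminus B$ and $B\setminus B_0$. Normalized to probability vectors, $\xi$ and $\eta$ are therefore best responses to each other in the game $(A,C)$. This gives $k-1$ equilibria with distinct pairs of supports.

Each of these pairs $(\xi,\eta)$ solves a nonsingular square linear system, by regularity, and satisfies all remaining inequalities strictly. So these equilibria persist under small perturbations of $A$, $a$ and $b$. Perturb $a$ and $b$ to nonzero vectors, and then perturb $A$ generically. Both $A$ and $C=-A+ab^T$ are then generic, so the game is nondegenerate and has rank one.
\end{proof}

\section{Conclusion}\label{conclu}

We have shown that two inequalities can, on average, do better than double the number of vertices of a shadow (Theorem~\ref{mainth}). The smallest extension complexity of an $n$-gon is $(c^*+o(1))\log_2n$ for a constant $c^*<2$ (Proposition~\ref{limit}), and the Quint--Shubik bound fails already in rank one (Theorem~\ref{gameth}).

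Several questions remain. The first is the value of $c^*$. The second is the size of a smallest counterexample, as ours needs more than a thousand inequalities. The third is the conjecture of Vandaele, Gillis and Glineur itself. Our construction relies on widely separated scales, and we do not see how to carry it out with equally spaced vertices. If the conjecture is true, then for large $n$ the regular $n$-gon is harder to describe than some other $n$-gons by a constant factor, and a proof will have to use the positions of its vertices.

\small
\normalsize

\appendix
\section{Proof of Proposition~\ref{limit}}\label{appA}

\begin{proof}
The proof of Theorem~\ref{mainth} applies to any system with at least two crossings, and gives $\limsup x(n)/\log_2n\le c^*$.

For the converse, let $r=x(n)$. Take a full-dimensional polytope $Q\subset\R^p$ with facet inequalities $u_1,\dots,u_r\ge0$ whose image under an affine map $(F,H)$ is an $n$-gon. A polygon that is close enough to an $n$-gon in Hausdorff distance has at least $n$ edges. After a small perturbation, we may thus assume that the shadow has at least $n$ edges, that $Q$ is simple, and that any $p$ of the functions $\bar u_1,\dots,\bar u_r,\bar F,\bar H$ are linearly independent.

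The preimage of an edge of the shadow is a face of $Q$ of positive dimension, so it lies in at most $p-1$ facets. The inner normal of the edge is a nonnegative combination of the corresponding $\bar u_j$. By linear independence, no edge is vertical, there are exactly $p-1$ such facets, and all their coefficients are positive. Replacing $H$ with $-H$ if necessary, we obtain at least $n/2$ edges of $Q$ that project to lower edges of the shadow and satisfy~\eqref{mult} with positive multipliers.

At an endpoint of each of these edges, one more constraint becomes tight. Some constraint $u_j$ plays this role for at least $n/(2r)$ of them. For small $\tau>0$, the hyperplane $f=u_j-\tau=0$ cuts each of those edges in a single interior point, so they are crossings. Hence $k(r)\ge n/(2r)$, and for large $n$,
\[
r\ \ge\ c^*\log_2k(r)\ \ge\ c^*\bigl(\log_2n-\log_2(2r)\bigr).
\]
Since $r=O(\log n)$, this gives $\liminf x(n)/\log_2n\ge c^*$.
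\end{proof}

\end{document}
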